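# Delayed Attacks on Stochastic Bandits with a Secret History

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who reaches a bandit learner late has missed the first rewards. We ask what this ignorance is worth to the learner. We compare an *oracle*, who knows the true means but not the early rewards, with a *witness*, who saw them. Both have unlimited budgets. For every linear action set, we determine up to logarithmic factors the regret that each can force on the best no-regret learner. Against an oracle, the per-round regret is the error of *adaptive* pure exploration on the clean rounds. Against a witness, it is the error of *non-adaptive* pure exploration, however adaptively the learner behaves. One learner attains both rates without knowing when the attack starts. For $K$ arms we obtain both rates up to universal constants. In dimension $d$, a witness who does not know the means can cause $d^{1/4}$ times more regret, up to logarithms, than every oracle.

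## 1 Introduction

Bandit algorithms learn from feedback that other parties can often alter. An attacker who is present from the first round can steer standard learners to a target arm (Jun et al., 2018; Liu and Shroff, 2019). The delayed attack model (Anonymous; Olivieri et al., 2024) lets corruption begin after a round $t^A$. It gives a threshold on $t^A$ beyond which a fixed attack on UCB fails.

That analysis treats an oracle, who knows the true means, as the worst case. When the attack starts at once, this is natural, since the attacker sees every reward that the learner sees. A delay changes the situation. The oracle knows what the early rewards were on average, but only the learner knows what they actually were. This suggests a question:

*Can a learner use its clean history as a secret, and is the oracle then still the strongest attacker?*

We show that the secret is useful and that the oracle can be far from the strongest attacker. We work with linear bandits, which contain $K$-armed bandits and show how the answer depends on the arms.

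### 1.1 Original Contributions

Write $n=t^A$. Let $s(n)$ be the minimax simple regret of adaptive sampling with $n$ observations. Its non-adaptive counterpart is governed by $w/\sqrt n$, where $w$ is a Gaussian width of the action set.

- We give a wrapper for any learner that does not need to know $n$. Up to logarithms, its per-round regret is $O(s(n/32))$ against every oracle and $O(w/\sqrt n)$ against every witness (Theorem 4.2). An oracle can always force $s(n)/2$.
- We prove that on every action set, a witness forces per-round regret $\min\{1,w/\sqrt n\}$, up to logarithms, on every learner with small enough clean regret (Theorem 4.6). The attack knows neither the means nor the learner's algorithm. This is our main result.
- For $K$ arms we find both rates up to constants. They differ by an additive $\log K$ under the square root (Theorem 5.1). On a union of balls they differ polynomially (Corollary 5.2).

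**Related Works** The work on delayed attacks cited above studies particular learners under one corruption rule, and observes that arm elimination resists late attacks. Bounds on the gaps of all surviving arms (Liu et al., 2024) make this observation quantitative, and our upper bound for witnesses is of that kind. Zeng et al. (2026) attack the offline log of a warm-started learner. Robust algorithms usually assume a limited attack budget (Bogunovic et al., 2021; X. Wang et al., 2025) or rewards known to be genuine (Rangi et al., 2022). Z. Wang et al. (2024) detect attacks with a homogeneity test. To our knowledge, no earlier work compares delayed attackers by their access to the clean history, or bounds their effect on all learners.

The closest technical work is Maiti et al. (2026), which has no attacker. It characterizes non-adaptive best-arm identification by $w$, building on Katz-Samuels et al. (2020), and introduces the union of balls that we use. Its width lower bound concerns fixed designs, whereas ours must hold for adaptive ones.

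Our defence combines the selection rule of Lepski (1991) with the principle that a holdout remains valid while little about it is revealed (Dwork et al., 2015). Our attack uses the posterior sampling identity behind Thompson sampling (Russo and Van Roy, 2014). Its prior has the form of the $K$-norm density of Hardt and Talwar (2010).

## 2 Preliminaries

The arms form a compact set $\mathcal X$ spanning $\mathbb R^d$, with $d\ge2$. In round $t\in[T]$ the learner plays $x_t$, which generates $r_t=\langle x_t,\theta\rangle+\eta_t$. The $\eta_t$ are independent $\mathcal N(0,1)$ variables. Define

$$h(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \Delta_\theta(x)=h(\theta)-\langle x,\theta\rangle,\qquad \|\theta\|=h(\theta)+h(-\theta).$$

Let $x^*(\theta)$ be a measurable maximizer. The seminorm $\|\theta\|$ is the largest gap, and the instances are $\Theta=\{\theta:\|\theta\|\le1\}$. The regret is $R=\mathbb E\sum_t\Delta_\theta(x_t)$. The $K$-armed bandit is the case $\mathcal X=\{e_1,\dots,e_K\}$, where $N_i(t)$ counts the pulls of arm $i$ up to round $t$.

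We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $c,C$ for positive universal constants that may change between lines.

### 2.1 Recap on Pure Exploration

A *search* of length $m$ samples $m$ arms adaptively and outputs an arm $z$. A *design* is a matrix in $\mathrm{conv}\{xx^\top:x\in\mathcal X\}$. Set

$$s(m)=\inf_{\text{searches}}\ \sup_{\theta\in\Theta}\mathbb E\Delta_\theta(z),\qquad w=\min_{\text{designs }A\succ0}\mathbb E\,h(A^{-1/2}g).$$

Non-integer lengths are rounded down. At constant confidence, fixed designs need order $w^2/\varepsilon^2$ samples to find an $\varepsilon$-optimal arm, and this many suffice (Maiti et al., 2026). We use the following standard facts. Omitted proofs are in Appendix A.

**Lemma 2.1.** *(a) For $m\ge8(d+1)$ there is a fixed sequence of $m$ arms, called an* audit*, whose least-squares estimate $\hat\theta$ has two properties. For all $x,y\in\mathcal X$, the variable $\langle\hat\theta-\theta,x-y\rangle$ is a centered Gaussian with standard deviation at most $12\sqrt{d/m}$. Also, $s(m)\le\mathbb E\|\hat\theta-\theta\|\le12w/\sqrt m$.*

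*(b) For $m\ge d$ we have $s(m)\ge c\sqrt{d/m}$. In particular, $w\ge c\sqrt d$.*

## 3 Secret-History Framework

The learner observes $\tilde r_t=r_t-c_t$, where $c_t=0$ for $t\le n$. Later corruptions are unrestricted. In particular, the attacker may keep waiting.

**Definition 3.1 (Oracle and witness).** An *oracle* chooses $c_t$ from $\theta$, the learner's algorithm, private randomness, the actions $x_1,\dots,x_t$, and the rewards $r_{n+1},\dots,r_t$. A *witness* may also use $r_1,\dots,r_n$.

A learner could defeat both by committing to an arm at round $n$. The problem is to resist them while continuing to learn when no attack comes.

**Definition 3.2 (Damage).** A learner is *$\delta$-efficient* if, without corruption, $R\le\delta T$ for every $\theta\in\Theta$. The *oracle damage* is

$$D_{\rm or}(n)=\inf_{\delta\text{-efficient learners}}\ \sup_{\theta\in\Theta,\ \text{oracles}}R/T.$$

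The *witness damage* $D_{\rm wi}(n)$ is defined in the same way with witnesses.

Throughout, we assume that $0<\delta\le1/2$, that a $(\delta/8)$-efficient learner exists, and that

$$200d\le n\le n_{\max}:=\min\{\delta T,\ d/\delta^2\}. \tag{1}$$

Such a learner exists, for example, when $T\ge Cw^2/\delta^3$: run one audit and commit to its best arm.

## 4 Theoretical Analysis

### 4.1 Analysis of the Tripwire Learner

An audit estimates any one comparison between arms to accuracy about $\sqrt{d/n}$. It estimates all comparisons at once only to accuracy $w/\sqrt n$. A witness can look for the comparisons that the audit gets wrong. An oracle cannot, provided that the audit does not influence the learner's actions. We therefore let it influence them only once, irreversibly.

Let $m_j=8(d+1)2^j$ for $j=0,\dots,J$, where $J$ is maximal with $16m_J\le n_{\max}$. Put

$$s_j=2s(m_j),\qquad \sigma_j=12\sqrt{d/m_j},\qquad q_j=\frac{s_j+\sigma_j}{\delta},\qquad u_j=8\sigma_j\sqrt{\log q_j}.$$

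Given a base learner $\mathsf B$, the learner $\mathrm{Tripwire}(\mathsf B)$ proceeds as follows.

1. **Opening.** In epoch $j=0,\dots,J$, run a fresh search of length $m_j$ with worst-case expected gap at most $s_j$. Call its output $z_j$. Then run an audit of length $m_j$, obtaining $\hat\theta_j$.
2. **Fallback.** Call $j$ *admissible* if $\langle\hat\theta_i,z_i-z_j\rangle\le u_i$ for all $i<j$. Let $z=z_{\hat\jmath}$, where $\hat\jmath$ is the largest admissible index.
3. **Main phase.** Start $\mathsf B$ from scratch and play its proposals $y_1,y_2,\dots$. Before playing $y_t$, raise an *alarm* if, for some $j$,
$$\sum_{t'\le t}\langle\hat\theta_j,z_j-y_{t'}\rangle>T(u_j+s_j).$$
After an alarm, play $z$ until the end.

Write $\xi_{ij}=\langle\hat\theta_i-\theta,z_i-z_j\rangle$ and $\Delta=\Delta_\theta$. The first lemma is deterministic.

**Lemma 4.1.** *For $\ell\le J$, let $\Xi_\ell=\sum_{i<j\le\ell}(|\xi_{ij}|-u_i/2)_+$ and $M_\ell=\max_{j>\ell}|\xi_{\ell j}|$, with $M_J=0$. Then*

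$$\Delta(z)\le\begin{cases}3\Delta(z_\ell)+4\Xi_\ell&\text{if }\hat\jmath\le\ell,\\ \Delta(z_\ell)+u_\ell+M_\ell&\text{if }\hat\jmath>\ell.\end{cases}$$

Set $L=\log(e+s(n/32)/\delta)$, which is $O(\log T)$ by (1).

**Theorem 4.2.** *Let $R_{\mathsf B}(\theta)$ be the regret of $\mathsf B$ without corruption. For every $\theta\in\Theta$, and simultaneously for all $n$ in (1), $\mathrm{Tripwire}(\mathsf B)$ satisfies:*

1. *without corruption, $R\le4R_{\mathsf B}(\theta)+\delta T/2$;*
2. *against every oracle, $R/T\le C\big(s(n/32)+\sqrt{dL/n}\big)$;*
3. *against every witness, $R/T\le C\big(w+\sqrt{dL}\big)/\sqrt n$.*

*In particular, it is $\delta$-efficient whenever $\mathsf B$ is $(\delta/8)$-efficient.*

**Corollary 4.3.** $\ s(n)/2\le D_{\rm or}(n)\le C\sqrt L\,s(n/32)$.

*Proof.* The upper bound follows from Theorem 4.2 and Lemma 2.1(b). For the lower bound, let the oracle report zero after round $n$. A uniformly chosen later action is then the output of a search of length $n$, and $T-n\ge T/2$. ∎

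### 4.2 Analysis of the Posterior Attack

Fix a prior $\pi$. At round $n$, the *posterior attack* draws $\theta'$ from the posterior given the history $\mathcal H=(x_t,r_t)_{t\le n}$. It then reports fresh rewards with law $\mathcal N(\langle x_t,\theta'\rangle,1)$. If $\theta\sim\pi$, the whole transcript is distributed as a clean run on $\theta'$, so an efficient learner must play well for $\theta'$.

The difficulty is to find a prior under which no adaptive sampling rule can make this harmless. We use the following theorem of Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6), whose right-hand inequality is due to Eldan and Lehec. Let $\theta$ be a centered log-concave vector in dimension at most $d$, with covariance $\Sigma$. Let $f\ge0$ be finite, convex and positively homogeneous of degree one. Then

$$\kappa^{-1}\,\mathbb Ef(\Sigma^{1/2}g)\le\mathbb Ef(\theta)\le\kappa\,\mathbb Ef(\Sigma^{1/2}g),\qquad \kappa:=C_0\log(ed), \tag{2}$$

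where $C_0\ge1$ is universal.

**Lemma 4.4.** *After a linear change of coordinates, there are a subspace $U$ of dimension $k\ge1$, a point $p\in U$ and a number $a\ge w/(k\log(ed))$ with the following properties. The orthogonal projection $\Pi$ onto $U$ satisfies $|\Pi x|^2\le w/a$ on $\mathcal X$. For each $\epsilon>0$, the density*

$$\pi_\epsilon(v)\propto\exp\Big(-\frac k\epsilon\big(h(v)-\langle p,v\rangle\big)\Big),\qquad v\in U,$$

*is well defined and centered. If $\theta\sim\pi_\epsilon$ has covariance $\Sigma$, then*

$$\operatorname{tr}\Sigma^{1/2}\le\kappa\epsilon/a,\qquad \mathbb E\|\theta\|\le2\kappa^2\epsilon,\qquad \mathbb E\|\theta\|^2\le C\kappa^4\epsilon^2.$$

The gradient of $\log\pi_\epsilon(v)$ is an affine function of the optimal arm $x^*(v)$. Integration by parts therefore gives an exact formula for the expected gap of the optimal arm of a posterior sample. This leads to the next lemma.

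**Lemma 4.5.** *Let $\theta\sim\pi_\epsilon$ with $\epsilon\le w\big/\big(\kappa\sqrt{8n\log^3(ed)}\big)$, and let $\bar\theta=\mathbb E[\theta\mid\mathcal H]$. For every learner,*

$$\mathbb E\langle\theta-\bar\theta,x^*(\theta)\rangle\ge\epsilon/2.$$

**Theorem 4.6.** *Suppose $\delta\le c/(d\sqrt n)$. There is a posterior attack, depending only on $\mathcal X$ and $n$, under which every $\delta$-efficient learner has, for some $\theta\in\Theta$,*

$$\frac RT\ge\frac{c}{\log^4(ed)}\min\Big\{1,\frac w{\sqrt n}\Big\}.$$

Combining this with Theorem 4.2 and $w\ge c\sqrt d$ gives the characterization.

**Corollary 4.7.** *If $\delta\le c/(d\sqrt n)$, then for every action set*

$$\frac{c}{\log^4(ed)}\min\Big\{1,\frac w{\sqrt n}\Big\}\le D_{\rm wi}(n)\le C\sqrt L\,\min\Big\{1,\frac w{\sqrt n}\Big\}.$$

Some condition on $\delta$ is needed. If $\delta\ge2s(n)+n/T$, then searching for $n$ rounds and committing is efficient, and neither attacker can affect it.

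## 5 Successfulness Threshold

The damage tells us how late an attack must start to be harmless. For $K$ arms we can remove all logarithmic slack. Below, $\asymp$ denotes equality up to universal constants.

**Theorem 5.1.** *Consider $K$ arms, and suppose $\Lambda:=\log\big(\sqrt{K/n}\,/\delta\big)\ge20$. Then*

$$D_{\rm or}(n)\asymp\min\Big\{1,\sqrt{\frac{K\Lambda}{n}}\Big\},\qquad D_{\rm wi}(n)\asymp\min\Big\{1,\sqrt{\frac{K(\Lambda+\log K)}{n}}\Big\}.$$

*In both lower bounds, with constant probability, one target arm with a gap of the stated order is pulled at least $T/2$ times.*

These attacks are therefore successful in the sense of the delayed attack model. For structured arms, the difference between the attackers can be much larger.

**Corollary 5.2.** *Let $d=k^2$, and let $\mathcal X$ be the union of the unit balls of $k$ orthogonal $k$-dimensional subspaces. If $\delta\le c/(d\sqrt n)$, then*

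$$D_{\rm or}(n)\le C\sqrt{\frac{d\log T}{n}},\qquad D_{\rm wi}(n)\ge\frac c{\log^4(ed)}\min\Big\{1,\sqrt{\frac{d^{3/2}}n}\Big\}.$$

Ignoring logarithms, a head start of $d/\varepsilon^2$ rounds holds every oracle to regret $\varepsilon T$. The posterior attack, which does not know $\theta$, causes that much regret until the head start reaches $d^{3/2}/\varepsilon^2$.

## 6 Conclusions

A clean history protects a learner both because it is accurate and because the attacker has not seen it. Disclosing it costs, up to logarithms, the whole advantage of adaptive over non-adaptive exploration. An analysis that only grants the attacker the true means can therefore understate the risk by a polynomial factor.

Our results assume Gaussian noise and unlimited budgets, and they do not address computation. For general action sets, the exact logarithmic factors remain open.

## References

Anonymous. Delayed adversarial attacks on stochastic bandits. Manuscript under review.

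J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.

H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout. *Science*, 2015.

M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 1997.

M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

R. Horn, C. Johnson. *Topics in Matrix Analysis*. Cambridge, 1991.

K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.

J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.

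T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019.

J. Liu, Y. Li, R. Wang, L. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.

A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Olivieri et al. Delayed adversarial attacks on stochastic multi-armed bandits. *ICML Workshops*, 2024.

A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.

D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

X. Wang, M. Liu, J. Zuo, X. Liu, J. Lui, M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. *ICLR*, 2025.

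Z. Wang, H. Wang, H. Wang. Stealthy adversarial attacks on stochastic multi-armed bandits. arXiv:2402.13487, 2024.

Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

## A Omitted Proofs

We first check that the minimum defining $w$ is attained. Suppose nonsingular designs $A_j$ converge to $A$, with $Av=0$ and $v\ne0$. Some arm $y$ has $\langle y,v\rangle=0$, and some arm $x$ has $\langle x,v\rangle\ne0$. Then $|A_j^{-1/2}(x-y)|\to\infty$, so the widths diverge. Compactness of the set of designs gives the claim.

**Proof of Lemma 2.1.** (a) By the Kiefer–Wolfowitz theorem, some design $A_G$ has $x^\top A_G^{-1}x\le d$ on $\mathcal X$. Let $A_w$ attain $w$. Write $(A_G+A_w)/2=\sum_x\lambda_xxx^\top$ for a finitely supported probability vector $\lambda$.

Batson et al. (2012) show that a finite sum $M$ of positive semidefinite rank-one matrices in dimension $d'$ has a nonnegative reweighting $M'$, with at most $4d'$ terms, such that $M\preceq M'\preceq9M$. Apply this to $\sum_x\lambda_x(x,1)(x,1)^\top$. The last coordinate shows that the new weights sum to at most 9. Normalize them to a probability vector $\lambda'$.

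Pull each $x$ exactly $\lceil m\lambda'_x/2\rceil$ times, and pad the sequence to length $m$. Its Gram matrix $V$ dominates both $mA_G/36$ and $mA_w/36$. The claims follow from $\hat\theta-\theta\sim\mathcal N(0,V^{-1})$ and $\Delta_\theta(x^*(\hat\theta))\le\|\hat\theta-\theta\|$.

(b) Fix a search. Let $A$ be the average of $A_G$ and the search's expected design under $\theta=0$. Draw $x,y$ independently from a law on $\mathcal X$ with second moment $A$. Then $\mathbb E|A^{-1/2}(x-y)|^2\ge2d-2\ge d$. Hence some $\theta$ has $\theta^\top A\theta\le1/(8m)$ and $\|\theta\|=\sqrt{d/(8m)}$.

By Pinsker's inequality, the transcripts under $\theta$ and $-\theta$ are each within total variation $1/4$ of the transcript under $0$. Since $\Delta_\theta+\Delta_{-\theta}\equiv\|\theta\|$, one of the two expected gaps is at least $\|\theta\|/4$. ∎

### A.1 Tripwire

**Proof of Lemma 4.1.** If $\hat\jmath>\ell$, use the admissibility of $\hat\jmath$ with $i=\ell$. The case $\hat\jmath=\ell$ is trivial.

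Suppose $\hat\jmath<\ell$. Start at $j=\ell$. While $j>\hat\jmath$, the index $j$ is inadmissible, so move to some $i<j$ with $\langle\hat\theta_i,z_i-z_j\rangle>u_i$. Each move satisfies

$$\Delta(z_i)+u_i/2\le\Delta(z_j)+(|\xi_{ij}|-u_i/2)_+.$$

The final index $i\le\hat\jmath$ thus satisfies $\Delta(z_i)+u_i/2\le\Delta(z_\ell)+\Xi_\ell$. If $i=\hat\jmath$, we are done. Otherwise, admissibility of $\hat\jmath$ gives

$$\Delta(z)\le\Delta(z_i)+3u_i/2+\Xi_\ell\le3\Delta(z_\ell)+4\Xi_\ell.\qquad∎$$

**Proof of Theorem 4.2.** Epochs $0,\dots,j$ take fewer than $4m_j$ rounds, so the opening costs at most $\delta T/4$. Also $\sigma_J\ge48\delta$, so $q_j\ge48\cdot2^{(J-j)/2}$ and

$$\sum_{j\le J}\sqrt2\,(J-j+1)\,q_j^{-7}\le1/100. \tag{3}$$

*The shadow run.* Consider the run with the same noise and random seeds, but with the alarm disabled. It agrees with the real run until the alarm. From now on, $y_t$ denotes the shadow proposals. Define

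$$Z_j=\frac1T\sum_t|\langle\hat\theta_j-\theta,z_j-y_t\rangle|.$$

In the shadow run, the learner's actions never use audit rewards. An oracle never uses the rewards of rounds $1,\dots,n$. Therefore, against an oracle, the error of an audit completed by round $n$ is independent of the whole collection of candidates $z_j$ and proposals $y_t$. Without corruption, this holds for every audit.

Under this independence, Jensen's inequality gives $\mathbb Ee^{Z_j^2/(4\sigma_j^2)}\le\sqrt2$ conditionally on the candidates and proposals. Under the same conditioning,

$$\mathbb EZ_j\le\sigma_j,\qquad \mathbb P(Z_j>u_j)\le\sqrt2\,q_j^{-16}. \tag{4}$$

Whenever audit $i$ is clean and its error is independent of $(z_i,z_j)$, the Gaussian tail gives

$$\mathbb E(|\xi_{ij}|-u_i/2)_+\le\sigma_ie^{-u_i^2/(8\sigma_i^2)}\le\delta q_i^{-7}. \tag{5}$$

If epochs $0,\dots,\ell$ are clean, then (3) and (5) give $\mathbb E\Xi_\ell\le\delta/100$, whatever happens later.

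*Part 1.* Let $Y=\sum_t\Delta(y_t)$. Then $\mathbb EY\le R_{\mathsf B}(\theta)$, and $Y$ is independent of $z_J$. An alarm at level $j$ implies either $Z_j>u_j$ or $Y>Ts_j\ge Ts_J$. Lemma 4.1 with $\ell=J$ gives

$$\mathbb E[\Delta(z)\mathbb I\{\text{alarm}\}]\le3s_J\,\mathbb P(Y>Ts_J)+3s_J\sum_j\sqrt2\,q_j^{-16}+\frac{4\delta}{100}\le\frac{3\,\mathbb EY}T+\frac{7\delta}{100}.$$

Here we used Markov's inequality, $s_J\le\delta q_j$ and (3). The main phase costs at most $Y$ before the alarm. Adding the opening proves Part 1.

*Parts 2 and 3.* Let $\ell$ be maximal with $16m_\ell\le n$. By (1), we have $0\le\ell\le J$ and $m_\ell>n/32$. Epochs $0,\dots,\ell$ are clean.

The test at level $\ell$ bounds the main-phase regret before the alarm by $T(\Delta(z_\ell)+u_\ell+s_\ell+Z_\ell)$. Lemma 4.1 bounds the regret after it. Hence

$$R/T\le\delta+5s_\ell+2u_\ell+\mathbb EZ_\ell+\mathbb EM_\ell. \tag{6}$$

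By (1) and Lemma 2.1(b), we have $\delta+u_\ell\le C\sqrt{dL/n}$.

Against an oracle, (4) gives $\mathbb EZ_\ell\le\sigma_\ell$, while (3) and (5) give $\mathbb EM_\ell\le u_\ell/2+\delta/100$. This proves Part 2.

Against a witness, both $Z_\ell$ and $M_\ell$ are at most $\|\hat\theta_\ell-\theta\|$. Lemma 2.1(a) bounds their expectations, and $s_\ell$, by $Cw/\sqrt n$. This proves Part 3. ∎

### A.2 Posterior Attack

**Proof of Lemma 4.4.** *The subspace.* Choose coordinates in which the design attaining $w$ is $I$. Let $H=\mathbb E[x^*(g)g^\top]$. This is the Hessian at $0$ of the smooth convex function $v\mapsto\mathbb Eh(v+g)$, so it is symmetric and positive semidefinite. Its trace is $w$.

For $x\in\mathcal X$, differentiate the width along the designs $I+t(xx^\top-I)$ at $t=0^+$. This is justified because $h$ is Lipschitz and almost everywhere differentiable. The derivative is $(w-x^\top Hx)/2$, and it is nonnegative by optimality. Thus $x^\top Hx\le w$.

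Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $H$. Since $\sum_{i\le d}1/i\le\log(ed)$, some $k$ has $ka_k\ge w/\log(ed)$. Put $a=a_k$, and let $U$ be spanned by the top $k$ eigenvectors. Then $a|\Pi x|^2\le x^\top Hx\le w$. Moreover, every positive semidefinite $M$ supported on $U$ satisfies

$$\mathbb Eh(Mg)\ge\mathbb E\langle x^*(g),Mg\rangle=\operatorname{tr}(MH)\ge a\operatorname{tr}M. \tag{7}$$

*The prior.* Taking $M$ of rank one in (7) shows that $\mathcal C=\mathrm{conv}(\Pi\mathcal X)$ has positive width in every direction of $U$. So $\mathcal C$ has nonempty interior in $U$. Let $p$ be its Santaló point, the interior point that minimizes

$$\int_Ue^{-h(v)+\langle p,v\rangle}dv=k!\,\mathrm{vol}\big((\mathcal C-p)^\circ\big).$$

The function $f(v)=h(v)-\langle p,v\rangle$ is positive on $U\setminus\{0\}$, so $\pi_\epsilon$ is a log-concave probability density. The first-order condition for $p$, followed by scaling, shows that it is centered. Homogeneity gives $\mathbb Ef(\theta)=\epsilon$. By (7) and (2),

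$$a\operatorname{tr}\Sigma^{1/2}\le\mathbb Eh(\Sigma^{1/2}g)=\mathbb Ef(\Sigma^{1/2}g)\le\kappa\epsilon.$$

Applying (2) to $\|\cdot\|$ gives $\mathbb E\|\theta\|\le2\kappa\,\mathbb Eh(\Sigma^{1/2}g)\le2\kappa^2\epsilon$. Finally, Borell's lemma gives $\mathbb E\|\theta\|^2\le C(\mathbb E\|\theta\|)^2$ for any seminorm of a log-concave vector. ∎

**Proof of Lemma 4.5.** Let $V=\sum_{t\le n}\Pi x_t(\Pi x_t)^\top$ and $b=\sum_{t\le n}r_t\Pi x_t$. For any sampling rule, the posterior density on $U$ is proportional to $e^{-\Phi}$, where

$$\Phi(v)=\frac k\epsilon\big(h(v)-\langle p,v\rangle\big)+\frac12v^\top Vv-\langle b,v\rangle.$$

The function $\Phi$ is locally Lipschitz, and the density decays exponentially. Integration by parts gives $\mathbb E[\langle\theta-\bar\theta,\nabla\Phi(\theta)\rangle\mid\mathcal H]=k$. Almost everywhere on $U$, the gradient of $h|_U$ is $\Pi x^*$. Writing $\Gamma$ for the posterior covariance, we obtain

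$$\mathbb E\big[\langle\theta-\bar\theta,x^*(\theta)\rangle\mid\mathcal H\big]=\epsilon\Big(1-\frac{\operatorname{tr}(V\Gamma)}k\Big). \tag{8}$$

It remains to show that $\mathbb E\operatorname{tr}(V\Gamma)\le k/2$. This needs care, because adaptivity makes $V$ and $\Gamma$ dependent.

Since $\Phi(v)-v^\top Vv/2$ is convex, the Brascamp–Lieb (1976) variance inequality gives $V^{1/2}\Gamma V^{1/2}\preceq I$. For singular $V$, add $\zeta|v|^2$ to $\Phi$ and let $\zeta\downarrow0$. So the singular values $\nu_j$ of $V^{1/2}\Gamma^{1/2}$ are at most 1.

Horn's inequality says that $\sum_j\nu_j(AB)^q\le\sum_j\nu_j(A)^q\nu_j(B)^q$ for $q>0$ and decreasingly ordered singular values (Horn and Johnson, 1991, Theorem 3.3.14). With Hölder's inequality, it gives

$$\operatorname{tr}(V\Gamma)=\sum_j\nu_j^2\le\sum_j\nu_j^{2/3}\le\sum_j\nu_j(V)^{1/3}\nu_j(\Gamma)^{1/3}\le(\operatorname{tr}V)^{1/3}\big(\operatorname{tr}\Gamma^{1/2}\big)^{2/3}.$$

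On every history, $\operatorname{tr}V\le nw/a$. The last factor is concave and increasing in $\Gamma$, and $\mathbb E\Gamma\preceq\Sigma$. Therefore

$$\mathbb E\operatorname{tr}(V\Gamma)\le\frac{(nw\kappa^2\epsilon^2)^{1/3}}a\le\frac w{2a\log(ed)}\le\frac k2.\qquad∎$$

**Proof of Theorem 4.6.** Set $\epsilon=c_1\min\{1,w/\sqrt n\}/\log^4(ed)$. For a small universal $c_1$, Lemma 4.5 applies and Lemma 4.4 gives $3\,\mathbb E\|\theta\|^2\le\epsilon/16$. Draw $\theta\sim\pi_\epsilon$ and run the posterior attack with this prior. Let $\bar x$ be the average action after round $n$.

*Step 1: reduction to the simulated instance.* The pair consisting of $\theta'$ and the observed transcript has the law of a clean run with parameter drawn from $\pi_\epsilon$. Since $n\le T/2$, efficiency gives

$$\mathbb E\big[\Delta_{\theta'}(\bar x)\,\mathbb I\{\theta'\in\Theta\}\big]\le2\delta. \tag{9}$$

Given $\mathcal H$, the true parameter $\theta$ is independent of $(\theta',\bar x)$. Hence

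$$\mathbb E\Delta_\theta(\bar x)=\mathbb Eh(\theta')-\mathbb E\langle\bar\theta,\bar x\rangle\ge\mathbb E\langle\theta'-\bar\theta,\bar x\rangle. \tag{10}$$

If $\bar x$ were exactly optimal for $\theta'$, Lemma 4.5 would bound this. To handle approximate optimality, we compare $\bar x$ with the optimal arm of a nearby parameter.

*Step 2: contraction.* Let $\gamma=1/(112k\kappa^2)$ and $\phi=\bar\theta+(1-\gamma)(\theta'-\bar\theta)$. The posterior density $\rho$ is log-concave with mean $\bar\theta$, so $\sup\rho\le e^k\rho(\bar\theta)$ (Fradelizi, 1997). Consequently,

$$\rho\big(\bar\theta+(1-\gamma)(v-\bar\theta)\big)\ge\rho(v)^{1-\gamma}\rho(\bar\theta)^\gamma\ge e^{-\gamma k}\rho(v).$$

The conditional density of $\phi$ is thus at most $(1-\gamma)^{-k}e^{\gamma k}\rho\le e^{3\gamma k}\rho$.

Fix $x_0\in\mathcal X$, and put $F(v)=\langle v-\bar\theta,x^*(v)-x_0\rangle$ and $G(v)=\|v-\bar\theta\|$. Since $G-F\ge0$,

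$$\mathbb E(G-F)(\phi)\le e^{3\gamma k}\,\mathbb E(G-F)(\theta').$$

We have $G(\phi)=(1-\gamma)G(\theta')$. Lemmas 4.4 and 4.5 give $\mathbb EG(\theta')\le4\kappa^2\epsilon$ and $\mathbb EF(\theta')\ge\epsilon/2$. Using $e^{3\gamma k}-1+\gamma\le7\gamma k$, we get

$$\mathbb EF(\phi)\ge\epsilon/2-28\gamma k\kappa^2\epsilon=\epsilon/4.$$

The term involving $x_0$ has mean zero, so

$$\mathbb E\langle\theta'-\bar\theta,x^*(\phi)\rangle\ge\epsilon/4. \tag{11}$$

*Step 3: comparison.* Since $x^*(\phi)$ maximizes $\langle\cdot,\phi\rangle$ over $\mathrm{conv}\,\mathcal X$,

$$\gamma\langle\theta'-\bar\theta,\bar x-x^*(\phi)\rangle=\langle\theta'-\phi,\bar x-x^*(\phi)\rangle\ge-\Delta_{\theta'}(\bar x).$$

We use this when $\theta'\in\Theta$. Otherwise we use $\langle\theta'-\bar\theta,\bar x-x^*(\phi)\rangle\ge-G(\theta')$. The contributions from outside $\Theta$ satisfy

$$\mathbb E[G(\theta')\mathbb I\{\theta'\notin\Theta\}]\le\mathbb E[G(\theta')\|\theta'\|]\le2\,\mathbb E\|\theta\|^2,\qquad \mathbb E[\Delta_\theta(\bar x)\mathbb I\{\theta\notin\Theta\}]\le\mathbb E\|\theta\|^2.$$

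Together with (9)–(11), this gives

$$\mathbb E[\Delta_\theta(\bar x)\mathbb I\{\theta\in\Theta\}]\ge\frac\epsilon4-\frac{2\delta}\gamma-3\,\mathbb E\|\theta\|^2.$$

Since $w\ge c\sqrt d$ and $n\ge d$, we have $\gamma\epsilon\ge c\big/\big(\sqrt{dn}\log^6(ed)\big)\ge c'/(d\sqrt n)$. The assumption on $\delta$, with a small enough constant, therefore gives $2\delta/\gamma\le\epsilon/16$. The right-hand side above is then at least $\epsilon/8$. So some $\theta\in\Theta$ has $R\ge(T-n)\epsilon/8\ge\epsilon T/16$. ∎

### A.3 Thresholds

**Proof of Theorem 5.1.** The uniform design gives $w\le\sqrt{2K\log K}$. Recommending a uniformly chosen action of MOSS gives $s(m)\le40\sqrt{K/m}$ for $m\ge K$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Hence $L\le C\Lambda$, and Theorem 4.2 gives both upper bounds.

For the lower bounds, fix a $\delta$-efficient learner. Given a target $\tau$, let $\mathcal E=\{N_\tau(T)<T/2\}$.

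*Oracle.* Let $\epsilon=\min\{1/2,\sqrt{K\Lambda/n}/8\}$ and $\theta=\epsilon e_1$. Choose $\tau\ne1$ with $\mathbb EN_\tau(n)\le2n/K$. After round $n$, add $2\epsilon$ to the rewards of $\tau$.

Let $Q$ be the resulting law, and let $P$ be the clean law under $\theta+2\epsilon e_\tau$. Their reward distributions differ only in the first $n$ rounds, so $\mathrm{KL}(Q\|P)\le4\epsilon^2n/K\le\Lambda/16$. Efficiency gives $P(\mathcal E)\le2\delta/\epsilon\le16e^{-\Lambda}$. By data processing,

$$Q(\mathcal E)\le\frac{\Lambda/16+\log2}{\Lambda-\log16}\le\frac12.$$

Thus $R\ge\epsilon T/4$.

*Witness.* Every oracle is a witness, so it remains to obtain the $\log K$ term when $\log K\ge4$. Now let

$$\epsilon=\min\Big\{\frac12,\sqrt{\frac{K\log K}{4n}}\Big\},\qquad \gamma=e^{-\Lambda/2}\sqrt{K/n}.$$

Draw $\theta$ uniformly from $\{0,-\epsilon\}^K$. The likelihood ratio of $\theta_i=0$ against $\theta_i=-\epsilon$ on the clean history is

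$$W_i=\exp\sum_{t\le n:\,x_t=e_i}(\epsilon r_t+\epsilon^2/2).$$

Set $S_i=W_i\,\mathbb I\{\theta_i=-\epsilon,\ W_i\le K\}$ and $S=\sum_iS_i$. If $S\ge K/8$, the witness chooses $\tau=i$ with probability $S_i/S$ and adds $\epsilon+\gamma$ to that arm's later rewards. Otherwise it does nothing. In words, it promotes a bad arm that happened to look good.

We compare this with two laws of $(\tau,\theta_{-\tau},\text{transcript})$. In both, $\tau$ is uniform and the other means are independent and uniform on $\{0,-\epsilon\}$. Under $P_1$, arm $\tau$ has mean $0$ through round $n$ and mean $\gamma$ afterwards. Under $P_2$, it has mean $\gamma$ throughout. Then

$$\mathbb E_1N_\tau(n)=\frac1K\sum_i\mathbb E[N_i(n)\mid\theta_i=0]\le\frac{2n}K,$$

so $\mathrm{KL}(P_1\|P_2)\le\gamma^2n/K=e^{-\Lambda}$. Efficiency gives $P_2(\mathcal E)\le2\delta/\gamma=2e^{-\Lambda/2}$. By Pinsker's inequality, $P_1(\mathcal E)\le3e^{-\Lambda/2}$.

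Restricted to $\{S\ge K/8\}$, the attacked law has density

$$\frac{2^{-K}S_\tau/S}{K^{-1}2^{-(K-1)}W_\tau}\le\frac K{2S}\le4$$

with respect to $P_1$. Here $S$ is evaluated with $\theta_\tau=-\epsilon$. So the attack is launched and fails with probability at most $12e^{-\Lambda/2}$.

It remains to bound the probability that it is launched. We have $\mathbb E_1\log W_\tau\le\epsilon^2n/K\le(\log K)/4$. The negative part of $\log W_\tau$ has expectation at most $\mathbb E_1W_\tau^{-1}=1$. By Markov's inequality, $P_1(W_\tau>K)\le1/2$. A change of measure then gives

$$\mathbb ES=\frac K2\,P_1(W_\tau\le K)\ge\frac K4.$$

Given $\mathcal H$, the $\theta_i$ are independent and $\mathbb P(\theta_i=-\epsilon\mid\mathcal H)=1/(1+W_i)$. So $\mathbb E[S_i\mid\mathcal H]\le1$ and $\mathbb E[S_i^2\mid\mathcal H]\le K$, which gives $\mathbb ES^2\le2K^2$. The Paley–Zygmund inequality yields $\mathbb P(S\ge K/8)\ge1/128$.

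The target has gap $\epsilon$ unless all means equal $-\epsilon$. So, with probability at least $1/128-12e^{-10}-2^{-K}\ge1/200$, an arm of gap $\epsilon$ is pulled at least $T/2$ times. Some fixed $\theta$ achieves at least this probability. Taking the larger of the two lower bounds completes the proof. ∎

**Proof of Corollary 5.2.** Every design is block diagonal with trace at most 1. Some block $A_b$ has trace at most $1/k$, so $\operatorname{tr}A_b^{-1}\ge k^3$. The width of the design is at least $\mathbb E|A_b^{-1/2}g|\ge ck^{3/2}$. Thus $w\ge cd^{3/4}$, and Theorem 4.6 gives the bound on $D_{\rm wi}$.

Maiti et al. (2026) show that $O(k\log(1/\beta)/\varepsilon^2)$ adaptive samples from the unit ball of $\mathbb R^k$ estimate the Euclidean norm of the parameter within $\varepsilon$, with probability at least $1-\beta$. Following their construction, apply this to each block with $\beta=\varepsilon/k$, and select the block with the largest estimate. Pull each of its basis vectors $\lceil k/\varepsilon^2\rceil$ times, and output the empirically best unit vector in that block.

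This search has length $O(d\log(k/\varepsilon)/\varepsilon^2)$ and expected gap at most $5\varepsilon$. Hence $s(m)\le C\sqrt{d\log(m)/m}$ for $m\ge d$. Theorem 4.2 and $L\le C\log T$ give the bound on $D_{\rm or}$. ∎
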